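\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\dens}{\mathfrak{p}}
\newcommand{\Rect}{\mathfrak{R}}
\newcommand{\bfD}{\mathbf{D}}
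\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\spro}{\langle}{\rangle}

\title{Convergence rates for gradient flows in the training of\\
ReLU networks: a short proof via polynomial lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Gradient flows (GFs) model the training of artificial neural networks in
continuous time. For networks with one hidden layer and ReLU activation, and for
piecewise polynomial target functions and input densities, Eberle, Jentzen,
Riekert, and Weiss proved that every non-divergent GF trajectory converges to a
critical point at a polynomial rate, and that its risk converges at rate $1$.
Their proof shows that the risk is semialgebraic and then applies a
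{\L}ojasiewicz inequality for nonsmooth subanalytic functions. We give a short
proof which needs neither step. After adding auxiliary variables that describe a
subdivision of the input domain, the risk and its generalized gradient become the
value and the ordinary gradient of one of finitely many polynomials. The classical
{\L}ojasiewicz inequality for polynomials therefore suffices. We also include a
short proof of the accompanying existence and uniqueness theorem.
\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) are usually trained by variants of gradient
descent, and gradient flow (GF) differential equations describe these methods in
the limit of small step sizes. With the rectified linear unit (ReLU) as activation,
the risk function is in general neither convex nor differentiable. It is then not
obvious that a GF trajectory exists, or that a bounded trajectory has a limit.

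Convergence to global minima is known in certain regimes of very large width; see,
e.g., \cite{ChizatBach,DuZhai}. For a fixed architecture the standard tool is the
gradient inequality of {\L}ojasiewicz \cite{Loj65}, which forces bounded GF
trajectories of analytic functions to converge \cite{AMA,Loj84}. For ReLU ANNs with
one hidden layer, Jentzen \& Riekert \cite{JRflow} proved that the risk of a bounded
GF trajectory converges to the risk of a critical point. Eberle, Jentzen, Riekert,
\& Weiss \cite{EJRW} established existence and uniqueness of GF trajectories and,
for piecewise polynomial data, convergence of the trajectories themselves, with
rates.

The convergence theorem of \cite{EJRW} rests on a {\L}ojasiewicz inequality for the
risk, which is obtained there in three steps.
\begin{enumerate}[label=(\Roman*)]
\item The risk is shown to be semialgebraic. For this a class of piecewise rational
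functions is introduced and proved, by a case analysis, to be stable under
integration \cite[Section~4]{EJRW}.
\item The generalized gradient is shown to be a limiting subgradient of the risk.
This uses the continuous differentiability of the risk on a dense open set
\cite[Section~2]{EJRW}.
\item The {\L}ojasiewicz inequality of Bolte, Daniilidis, \& Lewis \cite{BDL} for
nonsmooth subanalytic functions is applied.
\end{enumerate}
The extension to deep ANNs in \cite{JRdeep} takes the same three steps, and we know
of no proof that avoids them. Risk functions can also be shown to be definable in
an o-minimal structure by the integration theorem of Cluckers \& Miller \cite{CM};
see Bolte, Le, \& Pauwels \cite{BLP}. This replaces the computation in (I) by a deep
theorem, and definability alone does not give polynomial rates. The o-minimal
convergence results of Kranz et al.\ \cite{SAD} require continuously differentiable
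activations.

In this article we prove both main theorems of \cite{EJRW}, stated as
Theorems~\ref{thm:exist} and~\ref{thm:conv} below. Our contribution is a proof of
the convergence theorem in which steps (I)--(III) are replaced by one elementary
construction. Beyond basic real analysis, this proof uses only the {\L}ojasiewicz
inequality for polynomials.

We consider ANNs with $d$ input neurons, $H$ hidden neurons, and one output neuron.
They have $\fd = dH+2H+1$ parameters, which we list as
\begin{equation}
\theta = (w_1,\dots,w_H,v_1,\dots,v_H,c) \in (\R^{d+1})^H \times \R^H \times \R = \R^\fd .
\end{equation}
Here $w_i$ consists of the input weights and the bias of the $i$-th hidden neuron.
This differs from the convention of \cite{EJRW} only by a permutation of the
coordinates. We write $w_i^\theta$ when the parameter vector has to be named. For
$x \in \R^d$ we put $\bar x = (x,1) \in \R^{d+1}$, and $\norm{\cdot}$ and
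$\spro{\cdot,\cdot}$ denote the Euclidean norm and scalar product. The set
\begin{equation}
\bfD^\theta = \{ i \in \{1,\dots,H\} \colon w_i^\theta = 0 \}
\end{equation}
records the degenerate neurons. Below, $f$ is the target function, $\dens$ is the
unnormalized density of the input data, $\cL_\infty$ is the risk function, and the
generalized gradient $\cG$ is defined through differentiable approximations
$\Rect_r$ of the ReLU function.

\begin{theorem}[cf.\ {\cite[Theorem~1.1]{EJRW}}]\label{thm:exist}
Let $d,H \in \N$, $\fd = dH+2H+1$, $a \in \R$, $b \in (a,\infty)$, $Q = [a,b]^d$, and
let $f \colon Q \to \R$ and $\dens \colon Q \to [0,\infty)$ be bounded and measurable.
Let $\Rect_\infty(y) = \max\{y,0\}$, and let $\Rect_r \in C^1(\R,\R)$, $r \in \N$,
satisfy for all $y \in \R$ that
\begin{equation}\label{eq:approx}
\lim_{r\to\infty} \Rect_r(y) = \Rect_\infty(y), \qquad
\lim_{r\to\infty} \Rect_r'(y) = \ind_{(0,\infty)}(y), \qquad
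\sup_{r\in\N}\,\sup_{\abs{z}\le\abs{y}} \abs{\Rect_r'(z)} < \infty .
\end{equation}
For $r \in \N\cup\{\infty\}$, $\theta \in \R^\fd$, $x \in \R^d$ let
\begin{equation}
\cN_r^\theta(x) = c + \sum_{i=1}^H v_i\, \Rect_r(\spro{w_i,\bar x}), \qquad
\cL_r(\theta) = \int_Q \bigl(\cN_r^\theta(x) - f(x)\bigr)^2 \dens(x)\,\dd x,
\end{equation}
and let $\cG \colon \R^\fd \to \R^\fd$ satisfy
$\cG(\theta) = \lim_{r\to\infty} \nabla\cL_r(\theta)$ whenever this limit exists. Then
\begin{enumerate}[label=(\roman*)]
\item $\cG$ is locally bounded and measurable, and
\item for every $\theta \in \R^\fd$ there is exactly one
$\Theta \in C([0,\infty),\R^\fd)$ with $\Theta_0 = \theta$ such that for all
$0 \le t \le t'$ we have $\bfD^{\Theta_t} \subseteq \bfD^{\Theta_{t'}}$ and
\begin{equation}\label{eq:gf}
\Theta_t = \Theta_0 - \int_0^t \cG(\Theta_u)\,\dd u .
\end{equation}
\end{enumerate}
\end{theorem}

As in \cite[Definition~4.9]{EJRW}, a function on $Q$ is called \emph{piecewise
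polynomial} if it is a finite sum of functions of the form
\begin{equation}\label{eq:pp}
x \mapsto P(x) \prod_{j=1}^n \ind_{[0,\infty)}(\ell_j(x)),
\end{equation}
where $P$ is a polynomial and $\ell_1,\dots,\ell_n \colon \R^d \to \R$ are affine.
Such functions are bounded and measurable. The next theorem applies to every
solution of \eqref{eq:gf} that does not diverge, whether or not $\bfD^{\Theta_t}$ is
monotone in $t$.

\begin{theorem}[cf.\ {\cite[Theorem~1.2]{EJRW}}]\label{thm:conv}
In the situation of Theorem~\ref{thm:exist}, assume that $f$ and $\dens$ are
piecewise polynomial. Let $\Theta \in C([0,\infty),\R^\fd)$ satisfy \eqref{eq:gf} for
all $t \ge 0$, and assume that $\liminf_{t\to\infty}\norm{\Theta_t} < \infty$. Then
there are $\vartheta \in \cG^{-1}(\{0\})$ and $\fC,\beta \in (0,\infty)$ such that for
all $t \ge 0$ we have
\begin{equation}\label{eq:rates}
\norm{\Theta_t - \vartheta} \le \fC(1+t)^{-\beta}
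\qquad\text{and}\qquad
\abs{\cL_\infty(\Theta_t) - \cL_\infty(\vartheta)} \le \fC(1+t)^{-1} .
\end{equation}
\end{theorem}

In \cite{EJRW} both theorems also assume that $f$ is continuous, which we do not
need. Our proof moreover allows $\beta$ to be chosen independently of the trajectory
(Remark~\ref{rem:uniform}).

The idea of the proof can be seen in the case $d=H=1$, $Q=[0,1]$, $\dens = 1$, with
$f$ a polynomial. Suppose that the neuron switches on at a point $\sigma \in (0,1)$.
The risk is not a polynomial in $\theta$, because $\sigma$ is a quotient of
parameters. If we treat the breakpoint as an independent variable $s$, we obtain the
polynomial
\begin{equation}
\Phi(\theta,s) = \int_0^s \bigl(c - f(x)\bigr)^2\,\dd x
+ \int_s^1 \bigl(c + v_1\spro{w_1,\bar x} - f(x)\bigr)^2\,\dd x .
\end{equation}
At $s=\sigma$ we have $\Phi = \cL_\infty(\theta)$ and
$\nabla_\theta\Phi = \cG(\theta)$. We also have $\partial_s\Phi = 0$, since the two
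integrands agree at the breakpoint. So the new variable adds nothing to the
gradient, and the {\L}ojasiewicz inequality for $\Phi$ becomes an inequality for
$\cL_\infty$ and $\cG$. In higher dimensions we cut $Q$ into simplices by repeatedly
splitting edges, and the ratios in which the edges are split play the role of $s$.

Several ingredients have precedents. Dissections of a simplex cut by a hyperplane
appear in Varsi \cite{Varsi}. Brandenburg, De Loera, \& Meroni \cite{BDM} use
parameter-dependent triangulations to show that integrals over slices of a polytope
are piecewise rational. Li \& Pong \cite{LiPong} and Yu, Li, \& Pong \cite{YLP}
transfer {\L}ojasiewicz inequalities to finite minima and to minima over auxiliary
variables. Our auxiliary variables are stationary rather than minimizing, as in the
classical envelope theorem. What we believe to be new is the representation of the
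risk by stationary values of finitely many polynomials
(Proposition~\ref{prop:lift}) and its use in place of (I)--(III).

The article is structured as follows. Section~\ref{sec:basic} derives a formula for
$\cG$ and the energy identity. Section~\ref{sec:exist} proves
Theorem~\ref{thm:exist} and is not used afterwards. Section~\ref{sec:lift}
constructs the polynomials, and Section~\ref{sec:conv} deduces
Theorem~\ref{thm:conv}.

\section{Basic properties of the risk function and the generalized gradient}
\label{sec:basic}

In this section we compute $\cG$ (Lemma~\ref{lem:gradient}) and prove the energy
identity (Lemma~\ref{lem:energy}). Both are known consequences of dominated
convergence; cf.\ \cite[Proposition~2.2, Corollary~2.16, and Lemma~3.1]{JRflow}. We
include the proofs to keep the article self-contained.

\subsection{Mathematical framework}

\begin{setting}\label{setting}
Assume the hypotheses of Theorem~\ref{thm:exist}. Write $\cL = \cL_\infty$ and
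$\cN^\theta = \cN_\infty^\theta$, let $\vol$ be the Lebesgue measure on $\R^d$, and
let $\cG_{w_i}$, $\cG_{v_i}$, $\cG_c$ be the components of $\cG$ that correspond to
$w_i$, $v_i$, $c$. For $\theta \in \R^\fd$, $x \in \R^d$ let
\begin{equation}
\Gamma(\theta,x) = \Bigl( \bigl(v_i \ind_{(0,\infty)}(\spro{w_i,\bar x})\,\bar x\bigr)_{i=1}^H,\;
\bigl(\max\{\spro{w_i,\bar x},0\}\bigr)_{i=1}^H,\; 1 \Bigr) \in \R^\fd .
\end{equation}
\end{setting}

\subsection{The generalized gradient and the energy identity}

\begin{lemma}\label{lem:gradient}
Assume Setting~\ref{setting}.
\begin{enumerate}[label=(\roman*)]
\item\label{it:formula} The functions $\cL_r$, $r\in\N$, are continuously
differentiable, their gradients are bounded on bounded sets uniformly in $r$, and
$\cL_r \to \cL$ and $\nabla\cL_r \to \cG$ pointwise on $\R^\fd$. In particular, $\cG$
is locally bounded and measurable. Moreover,
\begin{equation}\label{eq:G}
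\cG(\theta) = 2\int_Q \bigl(\cN^\theta(x) - f(x)\bigr)\,\Gamma(\theta,x)\,\dens(x)\,\dd x .
\end{equation}
\item\label{it:cont} The functions $\cL$, $\cG_{v_i}$, and $\cG_c$ are continuous.
The function $\cG_{w_i}$ is continuous where $w_i \ne 0$ and vanishes where $w_i = 0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
For $r \in \N$, differentiation under the integral shows that $\cL_r$ is continuously
differentiable with
$\nabla\cL_r(\theta) = 2\int_Q (\cN_r^\theta - f)\,(\nabla_\theta\cN_r^\theta)\,\dens\,\dd x$.
By \eqref{eq:approx} and the mean value theorem, $\Rect_r$ and $\Rect_r'$ are bounded
on bounded sets uniformly in $r$. Hence $\cN_r^\theta(x)$ and
$\nabla_\theta\cN_r^\theta(x)$ are bounded uniformly in $r \in \N$, $x \in Q$, and
$\theta$ in a bounded set. By \eqref{eq:approx} they converge pointwise to
$\cN^\theta(x)$ and $\Gamma(\theta,x)$. Dominated convergence gives
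item~\ref{it:formula}.

The integrands of $\cL$, $\cG_{v_i}$, and $\cG_c$ are continuous in $\theta$. The
integrand of $\cG_{w_i}$ is continuous at $\theta$ unless $\spro{w_i,\bar x}=0$. If
$w_i \ne 0$, this excludes only a null set of points $x$, and if $w_i = 0$, the
integrand vanishes. Dominated convergence gives item~\ref{it:cont}.
\end{proof}

\begin{lemma}\label{lem:energy}
Assume Setting~\ref{setting}, let $\tau \in (0,\infty]$, and let
$\Theta \in C([0,\tau),\R^\fd)$ satisfy \eqref{eq:gf} on $[0,\tau)$. Then for all
$t \in [0,\tau)$ we have
\begin{equation}\label{eq:energy}
\cL(\Theta_t) = \cL(\Theta_0) - \int_0^t \norm{\cG(\Theta_u)}^2\,\dd u .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
The curve $\Theta$ is Lipschitz continuous on $[0,t]$, so the chain rule gives
$\cL_r(\Theta_t) = \cL_r(\Theta_0) - \int_0^t \spro{\nabla\cL_r(\Theta_u),\cG(\Theta_u)}\,\dd u$
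for $r \in \N$. Now let $r \to \infty$, using
Lemma~\ref{lem:gradient}\ref{it:formula} and dominated convergence.
\end{proof}

\section{Existence and uniqueness of GF trajectories}
\label{sec:exist}

In this section we prove Theorem~\ref{thm:exist}. We keep the strategy of
\cite[Section~3]{EJRW}, which is to apply the Picard--Lindel\"of theorem and to
restart whenever a neuron degenerates. The required Lipschitz estimate,
Lemma~\ref{lem:lip}, is obtained here from a bound on the volume of a slab.

\subsection{Local Lipschitz continuity of the generalized gradient}

\begin{lemma}\label{lem:lip}
Assume Setting~\ref{setting}. Then $\cG_{v_i}$ and $\cG_c$ are locally Lipschitz
continuous on $\R^\fd$, and $\cG_{w_i}$ is locally Lipschitz continuous on
$\{\theta \colon w_i \ne 0\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Put $I(w) = \{x \in Q \colon \spro{w,\bar x} > 0\}$. By \eqref{eq:G},
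$\cG_{w_i}(\theta)$ is the integral over $I(w_i)$ of
$2v_i(\cN^\theta(x)-f(x))\dens(x)\bar x$. This function and the integrands of
$\cG_{v_i}$ and $\cG_c$ are locally bounded and locally Lipschitz continuous in
$\theta$, uniformly in $x \in Q$. It therefore suffices to find a constant $C$ such
that for all $w,w' \in \R^{d+1}$ with $w \neq 0$ we have
\begin{equation}\label{eq:slab}
\vol\bigl(I(w)\,\triangle\,I(w')\bigr) \le C\,\norm{w-w'}/\norm{w} .
\end{equation}
By scaling we may assume $\norm{w}=1$. Write $w = (u,u_0) \in \R^d\times\R$, and put
$\kappa = \max_{x\in Q}\norm{\bar x} \ge 1$ and $\delta = \kappa\norm{w-w'}$. The
symmetric difference in \eqref{eq:slab} is contained in
$Z = \{x \in Q \colon \abs{\spro{w,\bar x}} \le \delta\}$.
If $\delta \ge 1/2$, then $\vol(Z) \le 2\delta\vol(Q)$.
If $\delta < 1/2$ and $Z$ is not empty, then $\abs{u_0} \le \delta + \kappa\norm{u}$,
and so $1 \le \norm{u}+\abs{u_0} \le 1/2 + 2\kappa\norm{u}$. Thus $Z$ lies in a slab
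of width $2\delta/\norm{u} \le 8\kappa\delta$ and in a ball of radius $\kappa$, which
gives $\vol(Z) \le 8\kappa\delta(2\kappa)^{d-1}$. This proves \eqref{eq:slab}.
\end{proof}

\subsection{Proof of the existence and uniqueness theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Item (i) is part of Lemma~\ref{lem:gradient}. For $D \subseteq \{1,\dots,H\}$, the set
$U_D = \{\theta \colon \bfD^\theta = D\}$ is relatively open in the linear space
$V_D = \{\theta \colon \bfD^\theta \supseteq D\}$. By
Lemmas~\ref{lem:gradient}\ref{it:cont} and~\ref{lem:lip}, $\cG$ restricts to a locally
Lipschitz continuous map $U_D \to V_D$. The Picard--Lindel\"of theorem therefore
applies to \eqref{eq:gf} within $U_D$.

To prove existence, let $D = \bfD^\theta$ and let $\Theta \colon [0,\tau) \to U_D$ be
the maximal solution in $U_D$ with $\Theta_0=\theta$. If $\tau=\infty$, we are done.
Otherwise \eqref{eq:energy} and the Cauchy--Schwarz inequality give
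$\int_0^\tau \norm{\cG(\Theta_u)}\,\dd u \le (\tau\cL(\theta))^{1/2}$. Hence
$\Theta_\tau = \lim_{t\uparrow\tau}\Theta_t$ exists in $V_D$, and \eqref{eq:gf} holds
on $[0,\tau]$. By maximality $\Theta_\tau \notin U_D$, that is,
$\bfD^{\Theta_\tau} \supsetneq D$. We now restart from $\Theta_\tau$. The set of
degenerate neurons grows at each restart, so after at most $H$ restarts we have the
required solution on $[0,\infty)$.

To prove uniqueness, suppose that two solutions as in (ii) differ, and let $[0,T]$ be
the largest initial interval on which they agree. Let $D$ be their common set of
degenerate neurons at time $T$. By monotonicity both remain in $V_D$ after time $T$,
and by continuity both remain in $U_D$ for a short time. By the Picard--Lindel\"of
theorem they agree during this time, contrary to the choice of $T$.
\end{proof}

\section{Polynomial lifts of the risk function}
\label{sec:lift}

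In this section we prove the key result, Proposition~\ref{prop:lift}, which
represents $\cL$ and $\cG$ by finitely many polynomials. The only geometric input is
Lemma~\ref{lem:split}.

\subsection{Splitting simplices}

\begin{definition}[Tilings and splits]\label{def:split}
A \emph{simplex} is the convex hull of an ordered list of $d+1$ affinely independent
points of $\R^d$. A \emph{tiling} is a finite list of simplices with pairwise disjoint
interiors and union $Q$. Let $S$ be a simplex with vertices $z_0,\dots,z_d$, let
$j \ne j'$, and let $s \in (0,1)$. To \emph{split} $S$ along the edge $(j,j')$ with
\emph{ratio} $s$ means to replace $S$ by the two simplices obtained by substituting
the point $z = (1-s)z_j + sz_{j'}$ for $z_{j'}$ and for $z_j$, respectively.
\end{definition}

The two new simplices are the parts into which $S$ is cut by the hyperplane through
$z$ and the $d-1$ other vertices. Their volumes are $s\vol(S)$ and $(1-s)\vol(S)$.
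Since simplices need not meet face to face, splitting one simplex of a tiling gives
a tiling again, \emph{whatever the ratio}.

\begin{lemma}\label{lem:split}
Let $\ell_1,\dots,\ell_m \colon \R^d \to \R$ be affine. Then at most $2^{dm}K$
successive splits turn a given tiling with $K$ simplices into a tiling such that each
$\ell_i$ has constant sign (positive, negative, or zero) on the interior of each
simplex.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
If $\ell_1$ is positive at one vertex of a simplex and negative at another, split the
edge between them at the zero of $\ell_1$. Each of the two parts has one vertex fewer
at which $\ell_1 \ne 0$. Repeating this on the parts, we stop after at most $d$
generations, hence with at most $2^d$ pieces. On each piece $\ell_1 \ge 0$ or
$\ell_1 \le 0$. Being affine, $\ell_1$ then either vanishes identically or has no zero
in the interior of the piece. Further splits preserve this property, so we can treat
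$\ell_2,\dots,\ell_m$ in turn. We end with at most $2^{dm}K$ simplices, and each split
has increased the number of simplices by one.
\end{proof}

\subsection{The risk as a stationary value of a polynomial}

\begin{prop}[Polynomial lifts]\label{prop:lift}
Assume Setting~\ref{setting}, and let $f$ and $\dens$ be piecewise polynomial. Then
there is a finite set $\cP$ of polynomials
$\Phi = \Phi(\theta,s) \colon \R^\fd\times\R^M \to \R$, with $M \in \N_0$ depending on
$\Phi$, such that for every $\vartheta \in \R^\fd$ there are $\Phi \in \cP$ and
$\sigma \in (0,1)^M$ with
\begin{equation}\label{eq:lift}
\Phi(\vartheta,\sigma) = \cL(\vartheta), \qquad
\nabla_\theta\Phi(\vartheta,\sigma) = \cG(\vartheta), \qquad
\nabla_s\Phi(\vartheta,\sigma) = 0 .
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lift}]
\emph{Step 1: the polynomials.}
The cube $Q$ is tiled by the $d!$ simplices given by the orderings of the coordinates.
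Applying Lemma~\ref{lem:split} to all affine functions that occur in the
representations \eqref{eq:pp} of $f$ and $\dens$, we obtain a tiling $\cT$ such that
$f$ and $\dens$ agree with polynomials on the interior of each of its simplices. We
fix $\cT$ and denote the number of its simplices by $K$.

A \emph{scheme} of length $M$ is a sequence of $M$ successive splits, starting from
$\cT$, in which the position of the simplex in the list and the edge are prescribed
at each step but the ratios are left open. For every choice of ratios
$s \in (0,1)^M$, a scheme produces a tiling $S_1(s),\dots,S_{K+M}(s)$. By induction
on $M$, the volume and the vertices $z_{k,0}(s),\dots,z_{k,d}(s)$ of $S_k(s)$ are
polynomials in $s$, and $S_k(s)$ lies in a simplex of $\cT$ that does not depend on
$s$. Hence there are polynomials $f_k$ and $\dens_k$, independent of $s$, that agree
with $f$ and $\dens$ on the interior of $S_k(s)$.

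For $J \subseteq \{1,\dots,H\}$ let
$A_J(\theta,x) = c + \sum_{i\in J} v_i\spro{w_i,\bar x}$, a polynomial in $(\theta,x)$.
Given a scheme and sets $J_1,\dots,J_{K+M} \subseteq \{1,\dots,H\}$, define
\begin{equation}\label{eq:Phi}
\Phi(\theta,s) = \sum_{k=1}^{K+M} \int_{S_k(s)}
\bigl(A_{J_k}(\theta,x) - f_k(x)\bigr)^2 \dens_k(x)\,\dd x,
\qquad \theta \in \R^\fd,\ s \in (0,1)^M .
\end{equation}
Let $\nu$ be the uniform probability measure on
$\Delta = \{ y \in (0,1)^{d+1} \colon y_0+\dots+y_d = 1\}$, and put
$X_k(s,y) = \sum_{j=0}^d y_j z_{k,j}(s)$. For every continuous $h$, an affine change of
variables gives
\begin{equation}\label{eq:bary}
\int_{S_k(s)} h(x)\,\dd x = \vol(S_k(s)) \int_\Delta h(X_k(s,y))\,\nu(\dd y).
\end{equation}
It follows that $\Phi$ is a polynomial in $(\theta,s)$, and we regard it as defined on
$\R^\fd\times\R^M$. Let $\cP$ consist of all these polynomials with $M \le 2^{dH}K$.
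There are finitely many such schemes and finitely many choices of the sets $J_k$, so
$\cP$ is finite.

\smallskip
\emph{Step 2: the value and the gradient in $\theta$.}
Let $\vartheta \in \R^\fd$. Apply Lemma~\ref{lem:split} to $\cT$ and the $H$ affine
functions $x \mapsto \spro{w_i^\vartheta,\bar x}$. This gives a scheme of length
$M \le 2^{dH}K$ and ratios $\sigma \in (0,1)^M$ such that the set
$\{i \colon \spro{w_i^\vartheta,\bar x} > 0\}$ is the same for all $x$ in the interior
of $S_k(\sigma)$. Call this set $J_k$, and let $\Phi \in \cP$ be the corresponding
polynomial. For $x$ in the interior of $S_k(\sigma)$, the definitions of
$\cN^\vartheta$ and $\Gamma$ give
\begin{equation}\label{eq:agree}
A_{J_k}(\vartheta,x) = \cN^\vartheta(x)
\qquad\text{and}\qquad
\nabla_\theta A_{J_k}(\vartheta,x) = \Gamma(\vartheta,x).
\end{equation}
This includes the case of degenerate neurons, which belong to none of the sets $J_k$.
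Evaluating \eqref{eq:Phi} at $(\vartheta,\sigma)$ now gives the first identity in
\eqref{eq:lift}. Differentiating \eqref{eq:Phi} in $\theta$ and comparing with
\eqref{eq:G} gives the second.

\smallskip
\emph{Step 3: the gradient in $s$.}
For \emph{every} $s \in (0,1)^M$ the simplices $S_k(s)$ tile $Q$, so
$\cL(\vartheta) = \sum_k \int_{S_k(s)} (\cN^\vartheta - f_k)^2\dens_k\,\dd x$. Put
\begin{equation}
h_k(x) = \bigl[ (A_{J_k}(\vartheta,x) - f_k(x))^2 - (\cN^\vartheta(x) - f_k(x))^2 \bigr]\dens_k(x).
\end{equation}
Since $\Phi(\vartheta,\sigma) = \cL(\vartheta)$, formula \eqref{eq:bary} shows for
$s \in (0,1)^M \setminus \{\sigma\}$ that
\begin{equation}\label{eq:quotient}
\frac{\Phi(\vartheta,s) - \Phi(\vartheta,\sigma)}{\norm{s-\sigma}}
= \sum_{k=1}^{K+M} \vol(S_k(s)) \int_\Delta \frac{h_k(X_k(s,y))}{\norm{s-\sigma}}\,\nu(\dd y).
\end{equation}
The function $h_k$ is Lipschitz continuous on $Q$. By \eqref{eq:agree} it vanishes on
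the interior of $S_k(\sigma)$, and this open set contains $X_k(\sigma,y)$ for every
$y \in \Delta$. Moreover, $X_k(s,y)$ is Lipschitz continuous in $s \in (0,1)^M$,
uniformly in $y$. The integrands in \eqref{eq:quotient} are therefore uniformly
bounded, and for fixed $y$ they vanish once $s$ is close to $\sigma$. By dominated
convergence, \eqref{eq:quotient} tends to $0$ as $s \to \sigma$. This is the third
identity in \eqref{eq:lift}.
\end{proof}

\section{Convergence rates for GF trajectories}
\label{sec:conv}

In this section we transfer the {\L}ojasiewicz inequality from the polynomials of
Proposition~\ref{prop:lift} to the risk. The result, Proposition~\ref{prop:loj}, is
the inequality of \cite[Proposition~5.1]{EJRW}. Theorem~\ref{thm:conv} then follows by
{\L}ojasiewicz's classical estimate for the length of a trajectory \cite{Loj84};
cf.\ also \cite[Theorem~2.2]{AMA} and \cite[Section~5]{EJRW}.

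\subsection{{\L}ojasiewicz inequalities for polynomials and for the risk}

We use the following case of {\L}ojasiewicz's theorem \cite{Loj65}; see also
\cite[Proposition~6.8]{BM} or \cite[Lemma~2.1]{AMA}.

\begin{theorem}[{\L}ojasiewicz]\label{thm:loj}
Let $\Phi \colon \R^N \to \R$ be a polynomial and let $z \in \R^N$. Then there are
$\alpha \in (0,1)$ and $C \in (0,\infty)$ such that
$\abs{\Phi(y) - \Phi(z)}^\alpha \le C\norm{\nabla\Phi(y)}$ for all $y$ in a
neighborhood of $z$.
\end{theorem}

\begin{prop}\label{prop:loj}
Assume Setting~\ref{setting}, let $f$ and $\dens$ be piecewise polynomial, and let
$\vartheta \in \R^\fd$. Then there are $\alpha \in (0,1)$ and
$C,\varepsilon \in (0,\infty)$ such that
\begin{equation}\label{eq:loj}
\abs{\cL(\theta) - \cL(\vartheta)}^\alpha \le C\norm{\cG(\theta)}
\qquad\text{whenever } \norm{\theta-\vartheta} < \varepsilon .
\end{equation}
\end{prop}

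\begin{proof}[Proof of Proposition~\ref{prop:loj}]
Otherwise there are points $\theta_n \to \vartheta$ such that for all $n \ge 2$ we have
\begin{equation}\label{eq:fail}
\abs{\cL(\theta_n) - \cL(\vartheta)}^{1-1/n} > n\norm{\cG(\theta_n)} .
\end{equation}
Choose $\Phi_n \in \cP$ and $\sigma_n$ for $\theta_n$ as in
Proposition~\ref{prop:lift}. Along a subsequence, $\Phi_n$ is a fixed polynomial
$\Phi$ and $\sigma_n$ converges to some $\sigma \in [0,1]^M$. By continuity,
$\Phi(\vartheta,\sigma) = \lim_n \cL(\theta_n) = \cL(\vartheta)$. Take $\alpha$ and $C$
from Theorem~\ref{thm:loj} for $\Phi$ at $(\vartheta,\sigma)$. For large $n$ in the
subsequence, \eqref{eq:lift} gives
\begin{equation}
\abs{\cL(\theta_n) - \cL(\vartheta)}^\alpha
= \abs{\Phi(\theta_n,\sigma_n) - \Phi(\vartheta,\sigma)}^\alpha
\le C\norm{\nabla\Phi(\theta_n,\sigma_n)} = C\norm{\cG(\theta_n)} .
\end{equation}
This contradicts \eqref{eq:fail} as soon as $n \ge C$, $1-1/n \ge \alpha$, and
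$\abs{\cL(\theta_n)-\cL(\vartheta)} \le 1$.
\end{proof}

\subsection{Proof of the convergence theorem}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Choose times $t_n \to \infty$ such that $\Theta_{t_n}$ converges to some
$\vartheta \in \R^\fd$, and put $E(t) = \cL(\Theta_t) - \cL(\vartheta)$. By
Lemma~\ref{lem:energy}, $E$ is locally Lipschitz continuous with
$E'(t) = -\norm{\cG(\Theta_t)}^2$ for almost all $t$. Since $E(t_n) \to 0$, the
function $E$ decreases to $0$. Take $\alpha$, $C$, $\varepsilon$ from
Proposition~\ref{prop:loj} and put $\beta = 1-\alpha$. We claim that there is $T \ge 0$
such that for all $t \ge T$ we have
\begin{equation}\label{eq:tail}
\norm{\Theta_t - \vartheta} \le C\beta^{-1}E(t)^\beta
\qquad\text{and}\qquad
E(t) \le \bigl(1 + C^{-2}(t-T)\bigr)^{-1} .
\end{equation}

If $E(T)=0$ for some $T$, then $\cG(\Theta_t) = 0$ for almost all $t \ge T$. Hence
$\Theta_t = \vartheta$ for $t \ge T$, and \eqref{eq:tail} holds. So assume that $E>0$
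everywhere. Choose $T$ among the $t_n$ such that
\begin{equation}\label{eq:start}
E(T) \le 1 \qquad\text{and}\qquad
\rho := \norm{\Theta_T - \vartheta} + C\beta^{-1}E(T)^\beta < \varepsilon,
\end{equation}
and let $\tau = \inf\{t \ge T \colon \norm{\Theta_t-\vartheta} \ge \varepsilon\} \in (T,\infty]$.
Almost everywhere on $[T,\tau)$, inequality \eqref{eq:loj} gives
\begin{equation}\label{eq:diff}
-(E^\beta)' = \beta E^{-\alpha}\norm{\cG(\Theta)}^2 \ge \beta C^{-1}\norm{\cG(\Theta)}
\qquad\text{and}\qquad
(1/E)' \ge C^{-2}E^{2\alpha-2} \ge C^{-2}.
\end{equation}
Both $E^\beta$ and $1/E$ are locally Lipschitz continuous, so these inequalities can be
integrated. The first shows for $T \le t \le t' < \tau$ that
\begin{equation}\label{eq:length}
\norm{\Theta_{t'} - \Theta_t} \le \int_t^{t'} \norm{\cG(\Theta_u)}\,\dd u \le C\beta^{-1}E(t)^\beta .
\end{equation}
Taking $t=T$, we get $\norm{\Theta_{t'}-\vartheta} \le \rho < \varepsilon$ for all
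$t' \in [T,\tau)$. By continuity, $\tau = \infty$. Letting $t' = t_n \to \infty$ in
\eqref{eq:length} now gives the first bound in \eqref{eq:tail}, and integrating the
second inequality in \eqref{eq:diff} gives the second.

Since $\Theta$ and $E$ are bounded on $[0,T]$, the bounds \eqref{eq:tail} imply
\eqref{eq:rates} for a suitable $\fC$. In particular, $\Theta_t \to \vartheta$.
Finally, \eqref{eq:energy} gives $\int_0^\infty \norm{\cG(\Theta_u)}^2\,\dd u < \infty$,
so $\cG(\Theta_{u_n}) \to 0$ along some sequence $u_n \to \infty$. By
Lemma~\ref{lem:gradient}\ref{it:cont}, each component of $\cG$ is continuous at
$\vartheta$ or vanishes at $\vartheta$. Hence $\cG(\vartheta) = 0$.
\end{proof}

\begin{remark}[A uniform rate]\label{rem:uniform}
D'Acunto \& Kurdyka \cite{DK} proved that, for a polynomial of degree $q \ge 2$ in $N$
variables, Theorem~\ref{thm:loj} holds at every point with
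$\alpha = 1 - q^{-1}(3q-3)^{1-N}$. Any larger exponent works as well, and for $q \le 1$
every exponent works. Since $\cP$ is finite, a single $\alpha \in (0,1)$ thus serves all
$\Phi \in \cP$ at all points. Repeating the proof of Proposition~\ref{prop:loj} with this
$\alpha$ in place of $1-1/n$ shows that \eqref{eq:loj} holds with the same exponent at
every $\vartheta$. The rate $\beta = 1-\alpha$ in Theorem~\ref{thm:conv} can therefore be
chosen independently of $\Theta$.
\end{remark}

\end{document}
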